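# How Far Can the Mediator Floor Be Relaxed? Dimension-Free Regret for Confounded Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediators make it possible to learn a policy from confounded offline data. The regret bounds of Wang, Shi, Luo and Sun (2024) for this task rest on a floor for the probability of every mediator value under every action. When the action and the mediator have $d$ coordinates, that floor is exponentially small in $d$. We determine how far this dependence can be improved.

Suppose that the mediator is generated coordinatewise, with each coordinate's conditional probability at least $\lambda$ times its marginal probability. Suppose also that the policies have bounded density with respect to a product law, and that the hidden confounder takes $k$ values. Then the dimension disappears from the regret, but the floor moves from the constant into the exponent. For every fixed $k\ge2$, the minimax regret from $N$ observations is of order $N^{-\min(\lambda,1/2)}$, up to one logarithm when $\lambda<1/2$. For $\lambda\ge1/2$, the dependence on $k$ is exactly $\sqrt k$. The upper bound comes from a reverse hypercontractive inequality for signed kernels of low rank.

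## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from the records of another decision maker. If that decision maker used information that was never recorded, the records are confounded. Front-door adjustment removes the resulting bias when an observed mediator carries the whole effect of the action (Pearl, 2009). Wang et al. (2024) turned this idea into two policy learning algorithms, CAL and PESCAL, and bounded their regret in terms of state coverage and action coverage.

Their bounds involve a third coverage constant, which the theorem statements absorb into an unspecified factor. Their model keeps every mediator probability above a floor $p_{m^-}$, and their proofs multiply the error of the estimated Q-function by $\sqrt{c_4}$, where $c_4=1/p_{m^-}$ (see their Sections S.2 and S.3). Since $c_4$ is at least the number of mediator values, the bounds say little about large mediator spaces. The authors list large and continuous spaces as a direction for future work.

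Their ride-hailing example shows how quickly the difficulty arises. Suppose that a platform chooses a coupon in each of $d$ zones, and that the mediator is the vector of final discounts. Other promotions randomize each discount, so overlap is good in any single zone. Nevertheless, two typical coupon vectors produce almost disjoint distributions of discount vectors. The hidden confounder, on the other hand, may be as simple as the presence of a storm. This raises the question of whether a simple confounder can make up for the missing overlap.

### 1.1 Contributions

We answer this question with nearly matching upper and lower bounds.

First, we prove an inequality that transfers the error of a rank-$r$ function from the joint law of the action and the mediator to the product of their marginals. Its constant is polynomial in $r$ and free of $d$, although the two laws become mutually singular as $d$ grows.

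Second, we show that a rank-restricted version of CAL has regret of order at most $k^{3/2-2\alpha}(L/N)^{\alpha}$. Here $\alpha=\min(\lambda,1/2)$, and $L$ is the log-size of the function classes. The algorithm uses no proxy for the confounder and never tries to recover it.

Third, we construct instances showing that no algorithm improves the exponent $\alpha$, even when the confounder is binary and the behavior and mediator laws are known. A dimension-free root-$N$ bound is therefore possible **if and only if $\lambda\ge1/2$**. In that range the minimax regret is of order $\min\{1,\sqrt{kL/N}\}$, so the number of confounder levels takes the place of $c_4$.

### 1.2 Related Works

Semiparametric front-door estimators use mediator density ratios and require positivity, in a single stage (Fulcher et al., 2020; Guo et al., 2023) and in Markov decision processes (Shi et al., 2022). D'Amour et al. (2021) explain why overlap is restrictive in high dimensions. Zeng et al. (2024) and Tan and Syrgkanis (2026) obtain minimax rates for large discrete covariates under fixed overlap, and Saha et al. (2026) treat a categorical hidden confounder by mixture learning. We know of no earlier front-door regret bound that uses the number of confounder levels in place of joint mediator overlap.

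Low rank has been used for extrapolation before. The closest work is Simchowitz et al. (2023), where the training law covers several product blocks. Agarwal et al. (2023) use fully observed anchor submatrices. Heiman et al. (2014) complete matrices from expander patterns, with an error governed by the second eigenvalue. In our basic example that eigenvalue is the constant $1-\lambda$, so a bound of that kind does not tend to zero.

Two ideas in our proofs are borrowed. For nonnegative rank-one functions, inequalities like ours follow from reverse hypercontractivity (Borell, 1982; Mossel et al., 2006, 2013), and one of our hard instances uses the antipodal Hamming balls of that literature. Interpolation between two tangent discs, with a threshold at $1/2$, comes from lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). Our addition is a nuclear-norm bound on random sections of a kernel. It supplies the estimates on both discs and allows cancellation among signed rank-one terms.

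### 1.3 Organization of the Paper

Section 2 describes the model and the role of the floor. Section 3 presents the transfer inequality and the algorithm. Section 4 states the regret bounds, Section 5 describes the hard instances, and Section 6 lists what remains open. All proofs are in the Supplementary Materials.

## 2 Preliminaries

We first recall the confounded mediated Markov decision process (M2DP), and then isolate the distributional shift that the floor controls. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.1 Confounded MDP with Vector-Valued Mediators

The state space $\mathcal S$ is countable. The spaces $\mathcal A=\prod_{i=1}^d\mathcal A_i$ and $\mathcal M=\prod_{i=1}^d\mathcal M_i$ are finite. At state $s$, an offline transition is generated by
$$
C\sim p_c(\cdot|s),\quad A\sim p_a(\cdot|s,C),\quad M\sim p_m(\cdot|s,A),\quad (R,S')\sim p(\cdot|s,C,M).
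$$
This is the front-door model with memoryless confounding. We assume $|R|\le1$, fix a discount factor $\gamma\in[0,1)$, and put $V_{\max}=1/(1-\gamma)$. The observed behavior policy is $p_b(a|s)=\mathbb P(A=a|S=s)$. The dataset $\mathcal D$ consists of $N$ independent copies of $(S,A,M,R,S')$, where $S$ and $S'$ share a marginal law $\rho^{\mathcal D}$.

At deployment, the initial state has law $\rho_0$ and actions are chosen without access to $C$. In a large action space the data rarely cover a deterministic policy, so we allow randomized ones. For each $s$, let $\Pi(s)$ be a known, nonempty, compact set of action distributions. A *candidate policy* is a Markov policy that always draws from a member of $\Pi(s)$ at state $s$. Taking $\Pi(s)$ to be the whole simplex recovers the problem of Wang et al. (2024).

Let $J(\pi)$ be the expected discounted return, and let $\pi^*$ be an optimal candidate policy. A learner returns a stationary candidate policy $\hat\pi$, and its regret is $J(\pi^*)-J(\hat\pi)$.

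For a bounded function $v$ on $\mathcal S$, define
$$
\mathcal Bv(s,a,m)=\sum_c \mathbb P(c|s,a)\,\mathbb E[R+\gamma v(S')\mid s,c,m],\tag{1}
$$
with $\mathbb P(c|s,a)=p_c(c|s)$ when $p_b(a|s)=0$. This is the offline regression of $R+\gamma v(S')$ on $(S,A,M)$. For a function $Q(s,a,m)$ and $\pi\in\Pi(s)$, put
$$
q_Q(s,\pi)=\sum_{a,\tilde a,m}\pi(a)\,p_m(m|s,a)\,p_b(\tilde a|s)\,Q(s,\tilde a,m),\qquad v_Q(s)=\max_{\pi\in\Pi(s)}q_Q(s,\pi).\tag{2}
$$
Since $\sum_{\tilde a}p_b(\tilde a|s)\mathbb P(c|s,\tilde a)=p_c(c|s)$, the quantity $q_{\mathcal Bv}(s,\pi)$ is the mean of $R+\gamma v(S')$ when $\pi$ is deployed at $s$. The mediated Bellman optimality operator is $\mathcal B^*Q=\mathcal Bv_Q$.

### 2.2 The Mediator Floor and Distributional Shift

The data contain pairs $(A,M)$ in which $M$ was produced by $A$. Formula (2) evaluates $Q$ at independent pairs. The floor is used to pass from the first law to the second.

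Our basic example has $A$ uniform on $\{\pm1\}^d$, with each coordinate flipped independently with probability $\lambda/2$ to give $M$. Here $c_4=(2/\lambda)^d$. A more careful change of measure does not remove the exponential, because the density ratio has second moment $\{1-(1-\lambda)^2\}^{-d}$. We replace the floor with two conditions that can hold uniformly in $d$.

**Assumption 1 (Few Confounder Levels).** The confounder takes at most $k$ values.

**Assumption 2 (Coordinatewise Overlap).** There are constants $\lambda\in(0,1)$ and $\Lambda\ge1$, and for each $s$ a product law $\pi_0(\cdot|s)=\bigotimes_i\pi_{0,i}(\cdot|s)$ on $\mathcal A$, such that the following hold.

(i) The mediator law factorizes as $p_m(m|s,a)=\prod_ip_{m,i}(m_i|s,a_i)$, and
$$
p_{m,i}(m_i|s,a_i)\ge\lambda\sum_{a_i'}\pi_{0,i}(a_i'|s)\,p_{m,i}(m_i|s,a_i').
$$

(ii) The behavior policy $p_b(\cdot|s)$ and every $\pi\in\Pi(s)$ are pointwise at most $\Lambda\pi_0(\cdot|s)$.

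Part (i) asks for overlap one coordinate at a time, and the basic example satisfies it. Part (ii) is one-sided, so the policies may have dependent coordinates and may omit most actions. For instance, it allows drawing $\Lambda$ actions from $\pi_0$ and keeping the best under any score. Neither assumption restricts how the reward and next state depend on the mediator vector.

## 3 Low-Rank Causal Learning

We say that $f(a,m)$ has rank at most $r$ if $f(a,m)=\sum_{l=1}^ru_l(a)v_l(m)$ for bounded measurable real functions $u_l,v_l$. Under Assumption 1, every regression target (1) has rank at most $k$ at each state. We show that this property controls the shift in Section 2.2, and then use it for policy learning.

### 3.1 A Dimension-Free Transfer Inequality

**Theorem 1 (Low-rank transfer).** *Let $\mu=\bigotimes_{i=1}^d\mu_i$, where $\mu_i$ is a law of $(A_i,M_i)$. Let $\nu_i$ be the product of the two marginals of $\mu_i$, and let $\nu=\bigotimes_i\nu_i$. Fix $\lambda\in(0,1)$ and suppose that either*

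*(a) all the spaces are finite and $\mu_i\ge\lambda\nu_i$ for every $i$; or*

*(b) every $\mu_i$ is standard bivariate normal with correlation $1-\lambda$.*

*Put $\alpha=\min(\lambda,1/2)$. Then every $f$ of rank at most $r$ with $|f|\le1$ satisfies*
$$
|\mathbb E_\nu f|\le r^{3/2-2\alpha}\,(\mathbb E_\mu f^2)^{\alpha}.\tag{3}
$$
*If $f\ge0$, the factor $r^{3/2-2\alpha}$ can be replaced by $r^{1-\alpha}$.*

The proof is in Supplementary S.1. For $\lambda\ge1/2$, the inequality reads $|\mathbb E_\nu f|\le(r\,\mathbb E_\mu f^2)^{1/2}$, as though the density ratio were bounded by $r$. Case (b) shows that the inequality extends to continuous actions and mediators, with no floor and no smoothness. In the model $M=A+\sigma Z$, with independent standard normal vectors $A$ and $Z$, the threshold is $\sigma^2\ge3$.

**Intuition Behind the Threshold.** In case (a), a draw from $\mu$ decouples each pair $(A_i,M_i)$ with probability $\lambda$. Fix the values of the remaining pairs. What is left is a low-rank kernel under a product law. Its mean square controls its average under any dependence among the decoupled pairs, including the reverse of the original dependence. Reversing a fraction $\lambda$ of the coordinates can cancel the dependence in the other fraction $1-\lambda$ exactly when $\lambda\ge1/2$. Below the threshold, the remaining distance is covered by analytic continuation.

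**Corollary 1.** *Under Assumption 2, fix $s$ and suppose that $f(s,\cdot,\cdot)$ has rank at most $r$ and is bounded in absolute value by $B$. Then*
$$
\max_{\pi\in\Pi(s)}|q_f(s,\pi)|\le\Lambda^2B\,r^{3/2-2\alpha}\left\{\frac{\mathbb E[f^2(S,A,M)\mid S=s]}{B^2}\right\}^{\alpha}.
$$

### 3.2 Rank-Restricted Causal Q-learning

The algorithm is CAL with two changes. It maximizes over $\Pi(s)$, and it discards Q-functions of large rank. We write $\hat q_Q$ and $\hat v_Q$ for the quantities in (2) computed with estimators $\hat p_b$ and $\hat p_m$.

> **Algorithm 1: Rank-restricted CAL**
>
> **Input:** The dataset $\mathcal D$, classes $\mathcal Q,\mathcal P_b,\mathcal P_m$, the bound $k$, and an iteration number $K$.
>
> 1. Compute the maximum likelihood estimators $\hat p_b\in\mathcal P_b$ and $\hat p_m\in\mathcal P_m$.
> 2. Let $\mathcal Q_k$ contain the members of $\mathcal Q$ that have rank at most $k$ at every state. Choose any $\hat Q_0\in\mathcal Q_k$.
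> 3. For $j=1,\dots,K$, let $\hat Q_j$ minimize $\sum_{\mathcal D}\{R+\gamma\hat v_{\hat Q_{j-1}}(S')-Q(S,A,M)\}^2$ over $Q\in\mathcal Q_k$.
>
> **Output:** $\hat\pi(\cdot|s)\in\arg\max_{\pi\in\Pi(s)}\hat q_{\hat Q_K}(s,\pi)$.

The algorithm does not take $\lambda$, $\Lambda$ or $\pi_0$ as input.

## 4 Theoretical Guarantees

The remaining conditions are the coverage and completeness conditions used for CAL, stated for candidate policies.

**Assumption 3 (Coverage).** (i) Every candidate policy $\pi$ satisfies $(1-\gamma)\sum_{t\ge0}\gamma^t\mathbb P^\pi(S_t=s)\le c_1\rho^{\mathcal D}(s)$ for all $s$. (ii) Every $\pi\in\Pi(s)$ satisfies $\pi\le c_2\,p_b(\cdot|s)$.

**Assumption 4 (Finite Complete Classes).** The class $\mathcal Q$ is nonempty, bounded by $V_{\max}$, and closed under $\mathcal B^*$. Moreover, $p_b\in\mathcal P_b$, $p_m\in\mathcal P_m$, and $|\mathcal Q||\mathcal P_b||\mathcal P_m|\le2^L$ for an integer $L\ge1$.

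**Theorem 2 (Upper bound).** *Under Assumptions 1–4, with $\alpha=\min(\lambda,1/2)$, Algorithm 1 satisfies*
$$
\mathbb E[J(\pi^*)-J(\hat\pi)]\lesssim\frac{\gamma^KV_{\max}}{1-\gamma}+\frac{\sqrt{c_1}\,c_2\Lambda^2V_{\max}}{(1-\gamma)^{5/2}}\;k^{3/2-2\alpha}\Big(\frac LN\Big)^{\alpha}.
$$

The proof is in Supplementary S.2. Apart from the class size $L$, the bound does not involve $d$, $|\mathcal A|$ or $|\mathcal M|$, and it does not involve $p_{m^-}$. We next show how little room it leaves for improvement.

**Theorem 3 (Lower bounds).** *Fix $\gamma\in[0,1)$, $\lambda\in(0,1)$, and integers $k\ge2$ and $L,N\ge1$. In each case below there is a family of $2^L$ M2DPs with binary coordinates. Its members share the same known $p_b$, $p_m$, $\Pi$ and $\mathcal Q$, and satisfy Assumptions 1, 2(i), 3 and 4 with $c_1=1$ and $c_2=2$. Let $\mathfrak R$ be the minimax expected regret over the family.*

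*(i) There is a family satisfying Assumption 2(ii) with $\Lambda=2$ for which*
$$
\mathfrak R\ge\frac{(1-\lambda)^2}{10(1-\gamma)}\min\Big\{1,\sqrt{kL/N}\Big\}.
$$

*(ii) If $N\ge k^{2/\lambda}L$, there is a family satisfying Assumption 2(ii) with $\Lambda=2$ for which*
$$
\mathfrak R\gtrsim\frac{1-\lambda}{1-\gamma}\cdot\frac{k^{1-\lambda}(L/N)^{\lambda}}{\ln(N/L)}.
$$

*(iii) If $\Lambda$ is unrestricted, there is a family with a binary confounder for which $\mathfrak R\ge(1-\lambda)/\{8(1-\gamma)\}$.*

The proof is in Supplementary S.3. The table compares the two theorems for large $K$ and $N\ge k^{2/\lambda}L$, suppressing factors that depend only on $\gamma$, $\lambda$ and the coverage constants.

| Coordinatewise floor | Lower bound | Upper bound |
|---|---|---|
| $1/2\le\lambda<1$ | $\sqrt{kL/N}$ | $\sqrt{kL/N}$ |
| $0<\lambda<1/2$ | $k^{1-\lambda}(L/N)^\lambda/\ln(N/L)$ | $k^{3/2-2\lambda}(L/N)^\lambda$ |

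The lower bounds apply to every learner. In particular, pessimism about the mediator law cannot improve them, since that law is known. Parts (i) and (iii) also show that neither $k$ nor $\Lambda$ can be left unrestricted. In either case, the worst-case regret over all dimensions stays bounded away from zero at every sample size.

## 5 Hard Instances

All three families follow one template. Put $\xi=1-\lambda$. In this section and in Supplementary S.3, subscripts on $A$ and $M$ denote coordinates. The action is $(A_0,\bar A)$ and the mediator is $(M_0,\bar M)$, with all coordinates in $\{\pm1\}$. An instance is specified by a joint law of $(C,\bar A)$ and a function $g$ with $|g|\le1/2$. For an unknown $\theta\in\{\pm1\}^L$, transitions are generated as follows.

1. Every state, including the initial one, is drawn uniformly from $\{1,\dots,L\}$, independently of the past.
2. The pair $(C,\bar A)$ has the specified law, with $C$ drawn first. The coordinate $A_0$ is an independent uniform sign.
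3. Each coordinate of the action is flipped independently with probability $\lambda/2$ to give the mediator.
4. The reward $R\in\{\pm1\}$ has conditional mean $\theta_S\,M_0\,g(C,\bar M)$.

The candidate set is $\Pi(s)=\{\pi:\pi\le2p_b\}$. The learner sees $g$ only through the kernel
$$
f(\bar a,\bar m)=\mathbb E[g(C,\bar m)\mid\bar A=\bar a].
$$
Let $\mu$ be the law of $(\bar A,\bar M)$, and let $\nu$ be the product of its marginals. Each instance makes $\mathbb E_\mu f^2$ small while keeping $\mathbb E_\nu f$ large.

**Instance 1 (a hidden override).** Let $n=\lfloor k/2\rfloor$, and let $\bar A$ be uniform on $\{\pm1\}^n$. Let $C=(I,A_I)$, where $I$ is an independent uniform index. Thus the confounder sets one coordinate of the action, and the data do not say which. Take $g((i,x),\bar m)=\varepsilon(\xi-xm_i)$ for some $\varepsilon\le1/4$, so that
$$
f(\bar a,\bar m)=\varepsilon\Big(\xi-\frac1n\sum_{i=1}^na_im_i\Big).
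$$
If $C$ were recorded, the importance weights $\mathbb P(\bar m)/\mathbb P(\bar m|c)$ would be at most $1/\lambda$. The factor $\sqrt k$ in this instance therefore comes from hiding the confounder. The kernel is also an inner product of vectors whose lengths stay bounded as $n$ grows. Hence the rank in Theorem 1 cannot be replaced by the max norm or the nuclear norm.

**Instance 2 (rare extreme actions).** Let $\bar A$ be uniform, and split it into $k-1$ blocks $\bar A^{(j)}$ of length $b$. Let $E=\{x\in\{\pm1\}^b:\sum_ix_i\ge t\sqrt b\}$. The confounder is the first $j$ with $\bar A^{(j)}\in E$, or $0$ if there is none. Take $g(0,\cdot)=0$ and $g(j,\bar m)=\frac12\mathbb I(-\bar m^{(j)}\in E)$. Here $C$ is a known function of the action, so the slow rate persists even if the confounder is recorded.

**Instance 3 (repeated actions).** Let $C$ be a uniform sign, and let $\bar A=(C,\dots,C)$ have odd length $n$. Take $g(c,\bar m)=\frac12\mathbb I(c\sum_im_i<0)$. The mediator almost determines the confounder, despite the coordinatewise floor.

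## 6 Discussion

In this paper, we determined the price of removing the joint mediator floor under coordinatewise overlap. Above the threshold $\lambda=1/2$, the price is the square root of the number of confounder levels. Below it, the rate itself deteriorates, and the exponent equals the coordinatewise floor.

Two gaps remain when $\lambda<1/2$. The bounds differ by a logarithm, and the power of $k$ is known only to lie between $1-\lambda$ and $3/2-2\lambda$. The last statement of Theorem 1 shows that a larger power in our template would require a signed kernel. We have not optimized the dependence on the horizon or the coverage constants, and the upper bound treats independent tuples. The guarantee is also purely statistical, since rank-restricted regression need not be computationally efficient.

## References

Agarwal, A., Dahleh, M., Shah, D., and Shen, D. (2023), "Causal matrix completion," in *Conference on Learning Theory*.

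Borell, C. (1982), "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, 180, 225–234.

Chen, J. and Jiang, N. (2019), "Information-theoretic considerations in batch reinforcement learning," in *International Conference on Machine Learning*.

D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021), "Overlap in observational studies with high-dimensional covariates," *Journal of Econometrics*, 221, 644–654.

De, A., O'Donnell, R., and Servedio, R. A. (2020), "Sharp bounds for population recovery," *Theory of Computing*, 16.

Fulcher, I. R., Shpitser, I., Marealle, S., and Tchetgen Tchetgen, E. J. (2020), "Robust inference on population indirect causal effects: the generalized front door criterion," *Journal of the Royal Statistical Society Series B*, 82, 199–214.

Guo, A., Benkeser, D., and Nabi, R. (2023), "Flexible nonparametric inference for causal effects under the front-door model," arXiv:2312.10234.

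Heiman, E., Schechtman, G., and Shraibman, A. (2014), "Deterministic algorithms for matrix completion," *Random Structures & Algorithms*, 45, 306–317.

Moitra, A. and Saks, M. (2013), "A polynomial time algorithm for lossy population recovery," in *Symposium on Foundations of Computer Science*.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E., and Sudakov, B. (2006), "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel Journal of Mathematics*, 154, 299–336.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013), "On reverse hypercontractivity," *Geometric and Functional Analysis*, 23, 1062–1097.

Munos, R. and Szepesvári, C. (2008), "Finite-time bounds for fitted value iteration," *Journal of Machine Learning Research*, 9.

Pearl, J. (2009), *Causality*, Cambridge University Press.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017), "Sample complexity of population recovery," in *Conference on Learning Theory*.

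Saha, A., Bates, S., and Shah, D. (2026), "Causal inference with categorical unobserved confounder via mixture learning," arXiv:2605.19006.

Shi, C., Zhu, J., Shen, Y., Luo, S., Zhu, H., and Song, R. (2022), "Off-policy confidence interval estimation with confounded Markov decision process," arXiv:2202.10589.

Simchowitz, M., Gupta, A., and Zhang, K. (2023), "Tackling combinatorial distribution shift: a matrix completion perspective," in *Conference on Learning Theory*.

Tan, J. and Syrgkanis, V. (2026), "CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference," arXiv:2607.22511.

Wang, D., Shi, C., Luo, S., and Sun, W. W. (2024), "Pessimistic causal reinforcement learning with mediators for confounded offline data," arXiv:2403.11841.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024), "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

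# Supplementary Materials

Throughout, $\|f\|_\mu=(\mathbb E_\mu|f|^2)^{1/2}$ for a probability measure $\mu$.

## S.1 Proof of Theorem 1 and Corollary 1

We use the following classical result.

**Lemma S1 (Hadamard's three-lines theorem).** *Let $G$ be bounded and continuous on the strip $x_0\le\operatorname{Re}\zeta\le x_1$, and holomorphic inside it. Suppose that $|G|\le B_j$ on the line $\operatorname{Re}\zeta=x_j$ for $j=0,1$. Then $|G((1-\tau)x_0+\tau x_1)|\le B_0^{1-\tau}B_1^\tau$ for $0<\tau<1$.*

The proof has four steps. The first three construct a function $F$, continuous on the closed unit disc and holomorphic inside it, such that $F(0)=\mathbb E_\nu f$ and
$$
|F(z)|\le\sqrt r\,\|f\|_\nu\quad\text{for }|z|\le1,\tag{S1}
$$
$$
|F(1-\lambda+\lambda w)|\le\sqrt r\,\|f\|_\mu\quad\text{for }|w|\le1.\tag{S2}
$$
The last step interpolates between these bounds.

***Step 1.*** Consider case (a), and discard all points of zero marginal probability. The measure $\kappa_i=(\mu_i-\lambda\nu_i)/(1-\lambda)$ is a probability measure with the same marginals as $\nu_i$. For $z\in\mathbb C$ and $T\subseteq\{1,\dots,d\}$, define
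$$
\mu_i^z=(1-z)\nu_i+z\kappa_i,\qquad\mu_T^z=\bigotimes_{i\in T}\mu_i^z,\qquad\nu_T=\bigotimes_{i\in T}\nu_i.
$$

**Lemma S2.** *If $h(a_T,m_T)$ has rank at most $r$ and $|z|\le1$, then $|\int h\,d\mu_T^z|\le\sqrt r\,\|h\|_{\nu_T}$.*

*Proof.* Let $u(a_i)$ and $v(m_i)$ be complex functions with marginal means $\bar u$ and $\bar v$. Then
$$
\int uv\,d\mu_i^z=\bar u\bar v+z\,\mathbb E_{\kappa_i}[(u-\bar u)(v-\bar v)].
$$
With norms taken under the marginals, two applications of the Cauchy–Schwarz inequality bound its modulus by
$$
|\bar u||\bar v|+\|u-\bar u\|\,\|v-\bar v\|\le\|u\|\,\|v\|.
$$
Hence the matrix with entries $\mu_i^z(a_i,m_i)/\sqrt{\nu_i(a_i,m_i)}$ has operator norm at most one. The same holds for the Kronecker product $W$ of these matrices over $i\in T$.

Let $H$ be the matrix with entries $h(a_T,m_T)\sqrt{\nu_T(a_T,m_T)}$. It is obtained from $h$ by scaling rows and columns, so its rank is at most $r$. Its Frobenius norm is $\|h\|_{\nu_T}$. By the duality of the nuclear and operator norms,
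$$
\Big|\int h\,d\mu_T^z\Big|=|\operatorname{tr}(H^\top W)|\le\|H\|_*\le\sqrt r\,\|H\|_F.\qquad\square
$$

Define the polynomial $F(z)=\int f\,d\mu^z_{\{1,\dots,d\}}$. Then $F(0)=\mathbb E_\nu f$, and Lemma S2 gives (S1).

***Step 2.*** For every $w\in\mathbb C$, we have $\mu_i^{1-\lambda+\lambda w}=(1-\lambda)\kappa_i+\lambda\mu_i^w$. Let $T$ contain each coordinate independently with probability $\lambda$. Given $T$, draw $X=(a_i,m_i)_{i\notin T}$ from $\bigotimes_{i\notin T}\kappa_i$. Let $f_X$ be the function of $(a_T,m_T)$ obtained by fixing those coordinates in $f$. It is a submatrix of $f$, so its rank is at most $r$. Expanding the product measure gives
$$
F(1-\lambda+\lambda w)=\mathbb E_{T,X}\int f_X\,d\mu_T^w.
$$
Since $\mu_i^{1-\lambda}=\mu_i$, the same expansion at $w=0$, applied to $f^2$, gives $\|f\|_\mu^2=\mathbb E_{T,X}\|f_X\|_{\nu_T}^2$. Lemma S2 and Jensen's inequality now yield (S2).

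***Step 3.*** Consider case (b). Let $H$ be the coefficient matrix of $f$ in the orthonormal Hermite bases, indexed by multi-indices $\mathbf n$, and put $F(z)=\sum_{\mathbf n}z^{|\mathbf n|}H_{\mathbf{nn}}$. The matrix $H$ has rank at most $r$ and Hilbert–Schmidt norm $\|f\|_\nu$. Therefore $\sum_{\mathbf n}|H_{\mathbf{nn}}|\le\|H\|_*\le\sqrt r\|f\|_\nu$, which proves (S1) and the required regularity. By Mehler's formula, for real $z\in(-1,1)$, $F(z)$ is the mean of $f$ when each coordinate pair has correlation $z$.

Let $X\sim N(0,I_d)$, and set
$$
f_X(y,y')=f\big(\sqrt{1-\lambda}\,X+\sqrt\lambda\,y,\ \sqrt{1-\lambda}\,X+\sqrt\lambda\,y'\big).
$$
This function has rank at most $r$, and $\mathbb E\|f_X\|_\nu^2=\|f\|_\mu^2$. Let $F_X$ be its Hermite series, defined as above.

Comparing correlations shows that $F(1-\lambda+\lambda w)=\mathbb EF_X(w)$ for real $w\in(-1,1)$. Both sides are holomorphic in $|w|<1$ and continuous in $|w|\le1$, because $|F_X|\le\sqrt r$. The identity therefore holds on the closed disc. Applying (S1) to $f_X$ and using Jensen's inequality gives (S2).

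***Step 4.*** If $\lambda\ge1/2$, take $w=-(1-\lambda)/\lambda$ in (S2). This gives $|\mathbb E_\nu f|\le\sqrt r\|f\|_\mu$, which proves both claims.

Suppose that $\lambda<1/2$, and let $G(\zeta)=F(1-1/\zeta)$. The map $\zeta\mapsto1-1/\zeta$ sends $\operatorname{Re}\zeta\ge1/2$ into the unit disc. It sends $\operatorname{Re}\zeta\ge1/(2\lambda)$ into the disc $\{1-\lambda+\lambda w:|w|\le1\}$. Apply Lemma S1 with $x_0=1/2$, $x_1=1/(2\lambda)$ and $\tau=\lambda/(1-\lambda)$, for which $(1-\tau)x_0+\tau x_1=1$. We obtain
$$
|\mathbb E_\nu f|\le\sqrt r\,\|f\|_\nu^{1-\tau}\|f\|_\mu^\tau.\tag{S3}
$$

The function $f^2$ has rank at most $r^2$, and $f^4\le f^2$. Applying (S3) to $f^2$ gives $\|f\|_\nu^2\le r\|f\|_\nu^{1-\tau}\|f\|_\mu^\tau$. Since $1+\tau=1/(1-\lambda)$, it follows that
$$
\|f\|_\nu\le r^{1-\lambda}\|f\|_\mu^\lambda.
$$
Substitute this bound into (S3). The identities $(1-\lambda)(1-\tau)=1-2\lambda$ and $\lambda(1-\tau)+\tau=2\lambda$ then give (3).

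If $f\ge0$, use $\|f\|_\nu^2\le\mathbb E_\nu f$ in (S3) instead. Rearranging gives $\mathbb E_\nu f\le r^{1-\lambda}\|f\|_\mu^{2\lambda}$. This proves Theorem 1. $\square$

*Proof of Corollary 1.* Suppress $s$, and let $\mu(a,m)=\pi_0(a)p_m(m|a)$. By Assumption 2(i), this law satisfies case (a) of Theorem 1. For $\pi\in\Pi(s)$, define on the supports of its marginals
$$
u(a)=\frac{p_b(a)}{\Lambda\pi_0(a)},\qquad\psi(m)=\frac{\sum_a\pi(a)p_m(m|a)}{\Lambda\sum_a\pi_0(a)p_m(m|a)}.
$$
Both functions lie in $[0,1]$ by Assumption 2(ii). The kernel $h(a,m)=u(a)f(a,m)\psi(m)/B$ has rank at most $r$ and satisfies $|h|\le1$. Moreover,
$$
q_f(s,\pi)=\Lambda^2B\,\mathbb E_\nu h,\qquad\mathbb E_\mu h^2\le\frac{\mathbb E_\mu[uf^2]}{B^2}\le\frac{\mathbb E[f^2\mid S=s]}{B^2}.
$$
The claim follows from (3). $\square$

## S.2 Proof of Theorem 2

The proof has four steps. Steps 1, 2 and 4 follow the usual analysis of maximum likelihood and fitted Q-iteration (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Step 3 replaces the change of measure.

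Fix $x>0$, and write $y=(L+x)/N$ and $V=V_{\max}$. Let $\|\cdot\|$ be the $L_2$ norm under the law of one data tuple. Abbreviate $\hat q_j=\hat q_{\hat Q_j}$ and $\hat v_j=\hat v_{\hat Q_j}$. Note that $c_2\ge1$.

***Step 1.*** Let $p$ be either true conditional law, and let $p'$ belong to its class. Put $D=\mathbb E\sum(\sqrt p-\sqrt{p'})^2$, where the sum is over outcomes and the mean is over the conditioning variables. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $p'$ is at least that of $p$ with probability at most $(1-D/2)^N\le e^{-ND/2}$.

By a union bound, both maximum likelihood estimators have $D\le2y$ with probability at least $1-2e^{-x}$. Define
$$
\eta(s)=\|\hat p_b(\cdot|s)-p_b(\cdot|s)\|_1+c_2\sum_ap_b(a|s)\,\|\hat p_m(\cdot|s,a)-p_m(\cdot|s,a)\|_1.
$$
We have $\|p-p'\|_1^2\le4\sum(\sqrt p-\sqrt{p'})^2$ and $\eta\le4c_2$. On the above event, therefore,
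$$
\|\eta\|\lesssim c_2\min(1,\sqrt y)\le c_2y^\alpha.
$$
By Assumption 3(ii), every $Q\in\mathcal Q$ and $\pi\in\Pi(s)$ satisfy
$$
|\hat q_Q(s,\pi)-q_Q(s,\pi)|\le V\eta(s).\tag{S4}
$$

***Step 2.*** The function $\hat v_{j-1}$ belongs to a fixed set of at most $2^L$ functions, indexed by $\mathcal Q\times\mathcal P_b\times\mathcal P_m$ and bounded by $V$. For such a function $v$ and for $Q\in\mathcal Q$, put $Y=R+\gamma v(S')$ and
$$
Z=(Q-Y)^2-(\mathcal Bv-Y)^2.
$$
Then $\mathbb EZ=\|Q-\mathcal Bv\|^2$, $|Z|\le4V^2$ and $\mathbb EZ^2\le16V^2\,\mathbb EZ$. Apply Bernstein's inequality and a union bound over at most $4^L$ pairs $(v,Q)$. With probability at least $1-e^{-x}$, every empirical mean $\bar Z$ satisfies $|\bar Z-\mathbb EZ|\le\mathbb EZ/2+O(V^2y)$.

The function $\mathcal B^*\hat Q_{j-1}$ lies in $\mathcal Q_k$, by completeness and (1). Comparing the empirical loss of $\hat Q_j$ with that of this function gives
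$$
\|\hat Q_j-\mathcal B\hat v_{j-1}\|^2\le3\|\mathcal B^*\hat Q_{j-1}-\mathcal B\hat v_{j-1}\|^2+O(V^2y).
$$
The norm on the right is at most $V\|\eta\|$, by (S4), Jensen's inequality and $S'\sim\rho^{\mathcal D}$. Hence the residuals $f_j=\hat Q_j-\mathcal B\hat v_{j-1}$ satisfy $\|f_j\|^2\lesssim c_2^2V^2y$ for all $j$ simultaneously.

***Step 3.*** Write $\mathcal T^\pi v(s)=q_{\mathcal Bv}(s,\pi)$ for the Bellman operator at deployment. By (S4),
$$
e_j(s):=\max_{\pi\in\Pi(s)}|\hat q_j(s,\pi)-\mathcal T^\pi\hat v_{j-1}(s)|\le V\eta(s)+\max_{\pi\in\Pi(s)}|q_{f_j}(s,\pi)|.
$$
At every state, $f_j$ has rank at most $2k$ and is bounded by $2V$. Apply Corollary 1, square, and average over states. Since $2\alpha\le1$, Jensen's inequality gives
$$
\|e_j\|\lesssim V\|\eta\|+\Lambda^2Vk^{3/2-2\alpha}\big(\|f_j\|^2/V^2\big)^\alpha\lesssim c_2\Lambda^2Vk^{3/2-2\alpha}y^\alpha.\tag{S5}
$$

***Step 4.*** Let $v^*$ be the optimal value function over candidate policies, and put
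$$
\Delta_j(s)=\max_{\pi\in\Pi(s)}|\hat q_j(s,\pi)-\mathcal T^\pi v^*(s)|.
$$
Then $\Delta_0\le2V$ and $|\hat v_j-v^*|\le\Delta_j$. Let $P^\sigma$ be the transition kernel of a decision rule $\sigma$ at deployment. Choosing a candidate rule $\sigma_j$ that maximizes $P^\sigma\Delta_{j-1}$ at each state gives
$$
\Delta_j\le e_j+\gamma P^{\sigma_j}\Delta_{j-1}.
$$
Because $\hat\pi$ is greedy for $\hat q_K$, we have $v^*-\mathcal T^{\hat\pi}v^*\le2\Delta_K$. Telescoping along a trajectory of $\hat\pi$ and unrolling the recursion, we obtain
$$
J(\pi^*)-J(\hat\pi)\le2\sum_{u\ge0}\gamma^u\,\mathbb E^{\hat\pi}\Delta_K(S_u)\le\frac{4\gamma^KV}{1-\gamma}+2\sum_{u\ge0}\sum_{t=0}^{K-1}\gamma^{u+t}\,\mathbb E_{\rho_{u,t}}e_{K-t}.
$$
Here $\rho_{u,t}$ is the law of $S_{u+t}$ after $u$ steps of $\hat\pi$ followed by $\sigma_K,\dots,\sigma_{K-t+1}$.

Assumption 3(i) gives $\gamma^{u+t}\rho_{u,t}\le c_1\rho^{\mathcal D}/(1-\gamma)$. By the Cauchy–Schwarz inequality, each summand is at most $\gamma^{(u+t)/2}\sqrt{c_1/(1-\gamma)}\,\|e_{K-t}\|$. Since $(1-\sqrt\gamma)^{-1}\le2/(1-\gamma)$,
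$$
J(\pi^*)-J(\hat\pi)\le\frac{4\gamma^KV}{1-\gamma}+\frac{8\sqrt{c_1}}{(1-\gamma)^{5/2}}\max_j\|e_j\|.
$$
For every $x>0$, the bound (S5) holds with probability at least $1-3e^{-x}$. Integrating this tail bound and using $L\ge1$ proves the theorem. $\square$

## S.3 Proof of Theorem 3

We first analyze the template of Section 5, and then evaluate the three instances.

***Step 1.*** The following lemma reduces the problem to two moments of the kernel.

**Lemma S3.** *Every family built from the template satisfies Assumptions 2(i), 3 and 4, with $\pi_0$ uniform, $c_1=1$ and $c_2=2$. If $\bar A$ is uniform, it also satisfies Assumption 2(ii) with $\Lambda=2$. If $\mathbb E_\mu f^2\le L/(6N)$, then*
$$
\mathfrak R\ge\frac{\xi\,\mathbb E_\nu f}{2(1-\gamma)}.
$$

*Proof.* Each mediator coordinate has conditional probability at least $\lambda/2$, which gives Assumption 2(i). All state laws are uniform, so $c_1=1$. The claims about $c_2$ and $\Lambda$ follow from the definition of $\Pi(s)$.

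Let $\bar g(\bar m)=\mathbb E\,g(C,\bar m)$, and let $\phi(\pi)$ be the mean of $M_0\bar g(\bar M)$ when the action is drawn from $\pi$. Deploying $\pi$ at state $s$ gives mean reward $\theta_s\phi(\pi)$. Flipping $a_0$ preserves $\Pi(s)$ and changes the sign of $\phi$. Hence
$$
u:=\max_{\pi\in\Pi(s)}\phi(\pi)=-\min_{\pi\in\Pi(s)}\phi(\pi).
$$
The law $p_b$ conditioned on $A_0=1$ is a candidate, so $u\ge\xi\,\mathbb E_\nu f$.

Let $\mathcal P_b$ and $\mathcal P_m$ be singletons, and let $\mathcal Q$ consist of the functions
$$
Q_\theta(s,a,m)=\theta_sm_0f(\bar a,\bar m)+\frac{\gamma u}{1-\gamma},\qquad\theta\in\{\pm1\}^L.
$$
They are bounded by $V_{\max}$, and each has $v_Q\equiv u/(1-\gamma)$. In the model indexed by $\theta$, the operator $\mathcal B^*$ therefore maps all of them to $Q_\theta$. This verifies Assumption 4.

Suppose that two parameter vectors differ only at $s$. The divergence between signs with means $z$ and $-z$ is $z\ln\{(1+z)/(1-z)\}$, which is at most $8z^2/3$ for $|z|\le1/2$. The two laws of the dataset thus satisfy
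$$
\mathrm{KL}\le\frac NL\cdot\frac83\,\mathbb E_\mu f^2\le\frac49.
$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

Now draw $\theta$ uniformly, and pair each value with its flip at $s$. Since $|\phi(\hat\pi(\cdot|s))|\le u$, every learner has $\mathbb E[\theta_s\phi(\hat\pi(\cdot|s))]\le u/2$. Its Bayes regret is consequently
$$
\frac1{(1-\gamma)L}\sum_{s=1}^L\mathbb E\big[u-\theta_s\phi(\hat\pi(\cdot|s))\big]\ge\frac{u}{2(1-\gamma)}.\qquad\square
$$

Because the states are drawn independently, the same calculation applies when the $N$ tuples form one stationary trajectory.

***Step 2.*** In Instance 1, the confounder has $2n\le k$ values, and $n\ge k/3$. The variables $A_iM_i$ are independent, with mean $\xi$ under $\mu$ and mean zero under $\nu$. Therefore
$$
\mathbb E_\nu f=\varepsilon\xi,\qquad\mathbb E_\mu f^2=\varepsilon^2(1-\xi^2)/n.
$$
Choose $\varepsilon=\min\{1/4,\sqrt{nL/(6N)}\}$, which is at least $\frac15\min\{1,\sqrt{kL/N}\}$. Then $|g|\le1/2$ and $\mathbb E_\mu f^2\le L/(6N)$, so Lemma S3 proves (i).

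***Step 3.*** In Instance 2, the confounder has at most $k$ values. Put $\delta=L/(kN)$ and $t=\sqrt{\lambda\ln(1/\delta)}$. For one block, write
$$
p=\mathbb P(\bar A^{(1)}\in E),\qquad p'=\mathbb P(\bar A^{(1)}\in E,\ -\bar M^{(1)}\in E).
$$
The second event implies that $\sum_i(A_i-M_i)\ge2t\sqrt b$ over the block. These summands are independent and centered, with variance $2\lambda$. Let $\bar\Phi$ be the standard normal upper tail. By the central limit theorem, as $b\to\infty$,
$$
p\to\bar\Phi(t)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)},\qquad\limsup p'\le\bar\Phi\big(t\sqrt{2/\lambda}\big)\le\frac{e^{-t^2/\lambda}}2=\frac\delta2.
$$
We may therefore fix $b$ so large that
$$
p\ge p_0:=\frac{\delta^{\lambda/2}}{2\sqrt{2\pi}\,(1+t)},\qquad p'\le\frac{2\delta}3.
$$
A union bound over the blocks gives $\mathbb E_\mu f^2\le(k-1)p'/4\le L/(6N)$.

Under $\nu$, the vector $\bar M$ is uniform and independent of $C$. Hence
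$$
\mathbb E_\nu f=\frac p2\{1-(1-p)^{k-1}\}\ge\frac{p_0}4\min\{1,(k-1)p_0\}.
$$
The condition $N\ge k^{2/\lambda}L$ gives $kp_0\le1$ and $1+t^2\lesssim\ln(N/L)$. It follows that
$$
\mathbb E_\nu f\ge\frac{kp_0^2}8\gtrsim\frac{k\delta^\lambda}{\ln(N/L)}=\frac{k^{1-\lambda}(L/N)^\lambda}{\ln(N/L)}.
$$
Lemma S3 proves (ii).

***Step 4.*** In Instance 3, $\mathbb E_\nu f=1/4$, because $C$ is a uniform sign independent of $\bar M$ under $\nu$. Under $\mu$, the variables $CM_i$ are independent signs with mean $\xi$. Hoeffding's inequality gives $\mathbb E_\mu f^2\le e^{-n\xi^2/2}/4$, which is at most $L/(6N)$ for large odd $n$. Lemma S3 proves (iii). $\square$
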